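# Density of scattering resonances with partially broken time-reversal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurilov and Ostrovsky found the mean density of scattering resonances in each Wigner–Dyson class and proposed extending it to weakly broken time-reversal symmetry. We prove such an extension for a lead attached to a Gaussian chaotic grain in the orthogonal–unitary or the symplectic–unitary crossover. All results concern the band center of a large grain with a fixed number of channels. We first derive an integral representation that allows an arbitrary finite sample behind the grain; in the symplectic case it assumes nonzero symmetry breaking. For the grain alone, we reduce the density to the unitary result plus the derivative of an explicit function. This holds for all channel transparencies and all values of the crossover parameter, including zero. For ideal channels, the fraction of broad resonances departs from its semiclassical value at leading order when the width and the symmetry-breaking rate are large and comparable.

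## I. Introduction

When a lead is attached to a chaotic or disordered system, its levels become poles of the scattering matrix. The distribution of their widths depends on the transparencies of the channels and on time-reversal symmetry. For a small grain it was found by Fyodorov and Sommers in the unitary class [1], and by Sommers, Fyodorov, and Titov in the orthogonal class [2]. Extended unitary samples were treated in Ref. [3].

Kurilov and Ostrovsky [4] used the nonlinear sigma model to obtain one integral formula for all three classes and any geometry. For orthogonal and symplectic grains they evaluated it for ideal channels, for weak coupling, and for one symplectic pair of channels of any transparency. Other recent work deals with one-dimensional localization [5], and results for multichannel wires in the three classes have been announced [6]. See Ref. [7] for a review.

These results assume that time-reversal symmetry is either exact or fully broken. A weak magnetic field places the system in between, and Ref. [4] lists this case as an open problem. The intermediate regime is described by the ensembles of Pandey and Mehta [8]. Known results in it include eigenvector statistics [9], which govern the widths at weak coupling, time delays [10], single-channel reflection with absorption [11], and distributions of scattering matrix elements [12]. Crumpton and Mezzadri [13] recently solved a related interpolation between strongly non-Hermitian ensembles. We know of no formula for the density of resonances at finite coupling in either crossover.

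In this paper we obtain that density when the lead is attached to a large Pandey–Mehta grain. Theorem 1 is an integral representation in which the grain may be connected, through a fixed number of orbitals, to any finite sample. The sample need not be metallic or have any symmetry. Theorems 2 and 3 evaluate the density for the grain alone, with arbitrary unequal transparencies. Their special cases at zero field prove the closed formulas of Ref. [4] for orthogonal and symplectic grains.

We count eigenvalues together with their eigenvectors by the Kac–Rice formula. This approach is due to Fyodorov [14], has a precursor in Ref. [9], and was applied in Refs. [13, 15]. Determinants are averaged by the usual Grassmann method [16]. The final simplification isolates a total divergence, a device that we take from Ref. [4] and extend to the channel amplitudes.

Section II defines the model and proves the general representation. Section III treats the grain in both crossovers, and Sec. IV summarizes. Two Appendices contain the asymptotic estimates.

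## II. General formalism

### A. Statement of the problem

Time reversal acts on $\mathbb C^N$ by $\Theta v=C\bar v$, and we write $\tilde v=\Theta v$. In the *orthogonal case*, $C=1$ and $\epsilon=1$. In the *symplectic case*, $C=i\sigma_2\oplus\dots\oplus i\sigma_2$ and $\epsilon=-1$. Here $\sigma_j$ are the Pauli matrices. Let $G$ be a GUE matrix with $\langle|G_{ij}|^2\rangle=1/N$. The Hamiltonian of the grain is

$$
H=H_++H_-,\qquad H_\pm=\tfrac12\sqrt{1\pm\tau}\,(G\pm\Theta G\Theta^{-1}),\qquad \tau=1-\frac tN .
\tag{1}
$$

The parameter $t\ge0$ measures the symmetry breaking. The matrices $H_\pm$ are independent, and

$$
\langle\operatorname{tr}(H_\pm X)\operatorname{tr}(H_\pm X')\rangle=\frac{1\pm\tau}{2N}\operatorname{tr}\big[X(X'\pm CX'^TC^T)\big].
\tag{2}
$$

Their law is invariant under unitary transformations commuting with $\Theta$. The level spacing at the band center, counting multiplicity, is $\Delta=\pi/N$.

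The lead has $M\ge1$ channels with transparencies $T_c\in(0,1]$. As usual [17], it adds to $H$ the term $-i\Gamma$, where

$$
\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_M,0,\dots),\quad \gamma_c=g_c-\kappa_c,\quad \kappa_c=\sqrt{g_c^2-1},\quad g_c=\frac2{T_c}-1 .
$$

In the symplectic case the channels form Kramers pairs with equal $g_c$.

The rest of the sample is described by any finite Hermitian matrix $H_s$. A matrix $V$ couples it to the first $k\ge M$ orbitals of the grain, with $k$ even in the symplectic case. The resonances are the eigenvalues $z_n$ of

$$
H_{\rm eff}=\begin{pmatrix}H-i\Gamma&V/\sqrt{2N}\\ V^\dagger/\sqrt{2N}&H_s/2N\end{pmatrix}.
$$

We measure energy in units of $\Delta/2\pi$ and write $\omega=2Nz=x-iy$, so that $y$ is the width variable of Ref. [4]. For $y>0$, the resonances are the zeros of $\det F(\omega)$, where

$$
F(\omega)=H+B(\omega)-z,\qquad B(\omega)=-i\Gamma+V(\omega-H_s)^{-1}V^\dagger .
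$$

The $k\times k$ matrix $B$ is padded with zeros when necessary. We say that the density of resonances is $\rho$ if

$$
\lim_{N\to\infty}2\pi\Big\langle\sum_n\varphi(\omega_n)\Big\rangle=\int dx\,dy\,\varphi(\omega)\rho(\omega)
\tag{3}
$$

for every continuous $\varphi$ with compact support in $y>0$. The data $t,k,\Gamma,H_s,V$ stay fixed in this limit.

### B. Integral representation

The result involves a compact manifold of pairs $Q=(a,d)$ of $2\times2$ matrices. With $n\cdot\sigma=\sum_{j\le3}n_j\sigma_j$, it is given by

$$
\begin{aligned}
&\text{orthogonal:}&&a=n\cdot\sigma,&&d=(n_4+in_5)\,i\sigma_2,&&n\in S^4,\\
&\text{symplectic:}&&a=m_3\,n\cdot\sigma,&&d=(im_2-m_1)(n\cdot\sigma)\,i\sigma_2,&&n,m\in S^2 .
\end{aligned}
\tag{4}
$$

The measure $dQ$ is uniform, with total mass $4/3$ in the first case and $1$ in the second.

For a matrix $Y$ of size $k+4$, define the Gaussian Grassmann integral

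$$
\mathcal P_Q(Y)=\int D\psi\,\exp\Big\{-\bar\psi_1Y\psi_1-\bar\psi_2Y^\dagger\psi_2-i\sum_{\alpha,\beta=1}^2\Big[a_{\alpha\beta}\bar\psi_\alpha\psi_\beta-\tfrac12d_{\alpha\beta}\bar\psi_\alpha C\bar\psi_\beta^T-\tfrac12\bar d_{\alpha\beta}\psi_\alpha^TC\psi_\beta\Big]'\Big\}.
\tag{5}
$$

The prime means that the first two components of each vector are omitted. The normalization is $\mathcal P_0(Y)=|\det Y|^2$. Thus $\mathcal P_Q$ is a Pfaffian whose size does not depend on $N$. Put

$$
\mathcal D(Y)=\int dQ\;e^{\,ya_{11}-\frac t2\operatorname{tr}dd^\dagger}\,\mathcal P_Q(Y).
\tag{6}
$$

The other integration variables are $u\in\mathbb C^k$ and $q\in[0,1)$, with $q=0$ in the symplectic case. Write

$$
p=\sqrt{1-q^2},\qquad \|u\|_q^2=\frac{|\operatorname{Re}u|^2}{1+q}+\frac{|\operatorname{Im}u|^2}{1-q},\qquad b=(B^\dagger\Theta-\Theta B)u,\qquad B'=\partial_\omega B .
$$

Let $\xi$ be a centered real Gaussian variable of variance $2tp^2$. Let $\nu\in\mathbb C^2$ be any vector with $|\nu|^2=2t$ and $\tilde\nu^\dagger\nu=-2tq$. In blocks of sizes $1,1,k,2$, set

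$$
Y=\begin{pmatrix}
u^\dagger B'u-\frac12&iyq+u^\dagger(B-B^\dagger)\tilde u&u^\dagger(B-B^\dagger)&0\\
\tilde u^\dagger B'u-\frac q2&\xi+b^\dagger\tilde u&b^\dagger&\nu^\dagger\\
B'u&(B\Theta-\Theta B)u&B&0\\
0&\nu&0&0
\end{pmatrix}.
\tag{7}
$$

**Theorem 1.** *In the orthogonal case with $t\ge0$, the density (3) exists and equals*

$$
\rho(\omega)=\int_0^1\frac{q\,dq}{p^6}\,e^{-tq^2/p^2}\!\int\frac{d^{2k}u}{(\pi p)^k}\,e^{-\|u\|_q^2-\|Bu\|_q^2}\,\delta(y+2\operatorname{Im}u^\dagger Bu)\,\langle\mathcal D(Y)\rangle_\xi .
\tag{8}
$$

*In the symplectic case with $t>0$, it exists and equals*

$$
\rho(\omega)=\frac2t\int\frac{d^{2k}u}{\pi^k}\,e^{-|u|^2-|Bu|^2-|\tilde u^\dagger Bu|^2/t}\,\delta(y+2\operatorname{Im}u^\dagger Bu)\,\langle\mathcal D(Y)\rangle_\xi .
\tag{9}
$$

*If $(H_s,V)$ is random and independent of $H$, and $\|V\|$ is bounded by a constant, the density is the average of these expressions.*

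The delta function is resolved in polar coordinates:

$$
\int d^{2k}u\,\delta(y+2\operatorname{Im}u^\dagger Bu)\,\phi(u)=\frac1{2y}\int_{|e|=1,\ \operatorname{Im}e^\dagger Be<0}dS(e)\,|u_e|^{2k}\phi(u_e).
\tag{10}
$$

Here $u_e$ is the point on the ray through $e$ at which the argument vanishes.

The rest of this Section proves Theorem 1. At first we take $\tau=1-t_N/N$ with $t_N>0$ and $t_N\to t$.

### C. Counting formula

For a unit vector $v\in\mathbb C^N$, let $u$ be $\sqrt N$ times its first $k$ components. The Gaussian vector $Hv$ lies in the real hyperplane $\{w:\operatorname{Im}v^\dagger w=0\}$. It is nondegenerate there, because for $\tau<1$ the matrix $H$ contains an independent GUE summand. The vector $(z-B)v$ lies in this hyperplane exactly when $y+2\operatorname{Im}u^\dagger Bu=0$. Let $\mathcal G_v$ be the density of $Hv$ at that point.

For large $N$, the mean density of zeros of $\det F$, multiplied by $2\pi$, is

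$$
\rho_N(\omega)=\frac{4N\pi^N}{(N-1)!}\int dv\,\delta(y+2\operatorname{Im}u^\dagger Bu)\,\mathcal G_v\,\big\langle|\partial_\omega\det F|^2\,\big|\,Fv=0\big\rangle,
\tag{11}
$$

where $dv$ is the uniform probability measure on the sphere.

To prove this we use the following form of the Kac–Rice theorem [18, Theorems 6.2 and 6.4, Proposition 6.5]. Let $Z$ be a $C^2$ Gaussian field from an open subset of $\mathbb R^n$ to $\mathbb R^n$, with a nondegenerate law at each point. Then its zeros are almost surely nondegenerate. Their mean density is the density of $Z$ at $0$ times $\langle|\det\nabla Z|\mid Z=0\rangle$. A bounded continuous weight depending on jointly Gaussian variables may be inserted on both sides.

Replace $F$ by $F+i\vartheta/2N$, with $\vartheta$ an independent standard Gaussian variable. This shifts $y$ to $y+\vartheta$ at fixed $B,B'$ and makes $Fv$ nondegenerate in $\mathbb C^N$. Apply the theorem to $(\omega,w)\mapsto F(\omega)(v+w)$, where $w\perp v$ is a chart of projective space.

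At a zero with $w=0$, the real Jacobian is $|\partial_\omega\det F|^2$. Projective space has volume $\pi^{N-1}/(N-1)!$, and the density of $\vartheta/2N$ supplies a factor $2N$. This proves the shifted version of Eq. (11), integrated against $\varphi(\omega)$ and any continuous weight in $\vartheta$ supported near $0$.

After integration against $\varphi$, both sides are continuous in $\vartheta$. On the left this is continuity of eigenvalues. On the right it follows from Eq. (10) and Lemma 2(c) below. We may therefore set $\vartheta=0$.

### D. Reduction of the determinant

Choose the phase of $v$ so that $q=\tilde v^\dagger v\ge0$. Almost surely $q<1$, and $q=0$ in the symplectic case. By invariance, the integrand of Eq. (11) depends on $v$ only through $(q,u)$.

Let $P$ project onto the orthogonal complement of $v$ and $\tilde v$. It commutes with $\Theta$. By Eq. (2), $H'=PHP$ is independent of $H_\pm v$ and $H_\pm\tilde v$. On the range of $P$ we use only orthonormal bases in which $\Theta$ has its standard form.

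Since $\Theta Hv=H\tilde v-2H_-\tilde v$, the condition $Fv=0$ implies

$$
\begin{aligned}
F^\dagger v&=(z-\bar z)v+(B^\dagger-B)v,\\
F\tilde v&=(\bar z-z)\tilde v+(B\Theta-\Theta B)v+2H_-\tilde v,\\
F^\dagger\tilde v&=(B^\dagger\Theta-\Theta B)v+2H_-\tilde v .
\end{aligned}
$$

Take matrix elements of $F$ between $v$, $\tilde v$, and a basis of the range of $P$. These vectors have Gram determinant $p^2$. The first column vanishes, so only that column is differentiated in $\partial_\omega\det F$. Multiplying the first two rows and columns by $\sqrt N$, we obtain

$$
N^2p^2\,\partial_\omega\det F=\det\big[Y_N+0_2\oplus(H'-z)\big],
\tag{12}
$$

$$
Y_N=\begin{pmatrix}
u^\dagger B'u-\frac12&iyq+u^\dagger(B-B^\dagger)\tilde u&u^\dagger(B-B^\dagger)P\\
\tilde u^\dagger B'u-\frac q2&\xi_N+b^\dagger\tilde u&b^\dagger P+\nu_N^\dagger\\
PB'u&P(B\Theta-\Theta B)u+\nu_N&PBP
\end{pmatrix}.
$$

Here $\xi_N=2N\tilde v^\dagger H_-\tilde v$ and $\nu_N=2\sqrt N\,PH_-\tilde v$. Within the range of $P$, the matrix $Y_N$ involves only the $\Theta$-invariant span of $P\mathbb C^k$, $\nu_N$, and $\tilde\nu_N$. In a suitable basis it is therefore a matrix of size $k+4$ padded with zeros. The conditioning does not affect $H'$, which stays independent of $Y_N$.

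### E. Limit of a large grain

The following lemmas are proved in Appendices A and B.

**Lemma 1.** *For every matrix $Y$ of size $k+4$,*

$$
N^{-2}e^N\big\langle|\det[Y+0_2\oplus(H'-z)]|^2\big\rangle\to\mathcal D(Y).
$$

*Both sides are polynomials of bounded degree in $Y,\bar Y$. Their coefficients converge uniformly for bounded $\omega$ and $t$. In particular, $\mathcal D\ge0$.*

**Lemma 2.** *Fix $q<1$ and $u$ with $y+2\operatorname{Im}u^\dagger Bu=0$.*

*(a) The density of $(q,u)$ multiplied by $\mathcal G_v$ is asymptotic to*

$$
\begin{aligned}
&N\Big(\frac N\pi\Big)^{N-2}\Big(\frac N{2\pi}\Big)^{3/2}\frac{q\,e^{-tq^2/p^2-\|u\|_q^2-\|Bu\|_q^2}}{p^2(\pi p)^k}&&\text{(orthogonal)},\\
&\frac{N^2}{\pi t_N}\Big(\frac N\pi\Big)^{N-2}\Big(\frac N{2\pi}\Big)^{1/2}\frac{e^{-|u|^2-|Bu|^2-|\tilde u^\dagger Bu|^2/t_N}}{\pi^k}&&\text{(symplectic)}.
\end{aligned}
$$

*(b) Conditionally on $Fv=0$ and in a suitable basis, $Y_N$ converges to the matrix (7) in law and with all moments.*

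*(c) Write Eq. (11), including its prefactor, as an integral over $(q,u)$. For large $N$, the coefficient of the delta function is at most $c_1e^{-c_2|u|^2}$, with an extra factor $1/t_N$ in the symplectic case. The positive constants are uniform in $q$, for bounded $B,B',t_N$ and for $\omega$ in compact subsets of $y>0$.*

Insert Eq. (12) and both lemmas into Eq. (11). Part (c) and Eq. (10) justify dominated convergence. Since $(N-1)!\sim\sqrt{2\pi}N^{N-1/2}e^{-N}$, the constant factors tend to $1$ in the orthogonal case and to $2/t$ in the symplectic case. This gives Eqs. (8) and (9).

To treat $\tau=1$ exactly in the orthogonal case, fix $\varphi$. By continuity of eigenvalues, we can choose positive $t_N\to0$ so small that $\langle\sum_n\varphi(\omega_n)\rangle$ differs from its value at $\tau=1$ by less than $1/N$. The two limits then agree.

Finally, $\|B\|\le1+\|V\|^2/y$ and $\|B'\|\le\|V\|^2/y^2$ for every $H_s$. Thus (c) bounds the mean of $\sum_n\varphi(\omega_n)$ uniformly over samples, and bounded convergence allows the average over $(H_s,V)$. This proves Theorem 1. ∎

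## III. Distribution of scattering poles in metallic grains

We now take $V=0$ and $k=M$. Then $B=-i\Gamma$, $B'=0$, $b=0$, and $\rho$ depends only on $y$. In terms of the amplitudes $f_c=\sqrt{2\gamma_c}\,u_c$, the delta function becomes $\delta(y-|f|^2)$.

Subtract $q$ times the first row of $Y$ from the second, and integrate out the first two Grassmann components. This gives

$$
4\mathcal P_Q(Y)=\mathcal Z_Q\Big[\big(z_0-(\beta_1^\dagger\psi_1)(\bar\psi_1\beta_2)\big)\big(\bar z_0-(\beta_2^\dagger\psi_2)(\bar\psi_2\beta_1)\big)\Big]_Q,
\tag{13}
$$

$$
z_0=\xi+iq(f^\dagger\tilde f-qy),\qquad \beta_1=(-2iq\Gamma u,\ \nu),\qquad \beta_2=(-2i\Gamma\tilde u,\ \nu).
$$

Here $\mathcal Z_Q$ and $[\,\cdot\,]_Q$ are the partition function and the normalized average for the remaining $M+2$ components. They refer to the weight (5) with the diagonal matrix $(-i\Gamma)\oplus0_2$.

We will express the results through the unitary distribution of Ref. [1],

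$$
\rho_U(y)=\frac12\int_{-1}^1d\lambda\int_{\mathbb R_+^M}ds\,\delta\Big(y-\sum_cs_c\Big)\prod_{c=1}^M(g_c-\lambda)e^{-(g_c-\lambda)s_c},
\tag{14}
$$

which is a probability density.

### A. Orthogonal–unitary crossover

#### 1. General result

For $-1<\lambda<1$ and $\mu>1$, introduce

$$
\zeta=\sqrt{\mu^2-1},\qquad L=1-\lambda^2,\qquad E=e^{-tL},\qquad A=\sum_c\frac{|f_c|^2}{g_c-\lambda},\qquad R=\sum_c\frac{\kappa_cf_c^2}{g_c-\lambda},
$$

$$
W=\prod_{c=1}^M\frac{\mu(g_c-\lambda)}\pi\exp\big[-(\mu^2g_c-\lambda)|f_c|^2+\mu\zeta\kappa_c\operatorname{Re}f_c^2\big].
$$

**Theorem 2.** *For the grain in the orthogonal case, with any $t\ge0$ and any $g_1,\dots,g_M\ge1$, the density is $\rho=\rho_U+d\mathcal C/dy$, where*

$$
\mathcal C(y)=\frac12\int_{-1}^1\!d\lambda\int_1^\infty\!\frac{d\mu}\mu\,e^{-t\zeta^2}\!\int d^{2M}\!f\;W\,\delta(y-|f|^2)\Big\{\big[E+\mu^2(1-E)\big]\Big(y-\frac\mu\zeta\operatorname{Re}R\Big)+\mu^2(1-E)\lambda A\Big\}.
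\tag{15}
$$

*Moreover, $\int_0^\infty\rho=1$ and $\int_y^\infty\rho=\int_y^\infty\rho_U-\mathcal C(y)$.*

*Proof. Step 1: the Grassmann integral.* Put $\lambda=n_3$ and $r=n_4^2+n_5^2$. Then $dQ$ projects to $d\lambda\,dr$ on $0<r<L$, and $|a_{12}|^2=L-r$. The weight factorizes over sites. A site with coupling $\gamma$ contributes $w=1+\gamma^2-2\gamma\lambda$ to $\mathcal Z_Q$. This equals $2\gamma_c(g_c-\lambda)$ for a channel and $1$ for the last two sites. The contractions at a site are

$$
[\psi_1\bar\psi_1]_Q=-[\psi_2\bar\psi_2]_Q=\frac{i(\gamma-\lambda)}w,\qquad [\psi_1\bar\psi_2]_Q=-\frac{ia_{12}}w,\qquad [\psi_2\bar\psi_1]_Q=-\frac{ia_{21}}w,
$$

$$
[\psi_1\psi_2]_Q=-\frac{id_{12}}w,\qquad [\bar\psi_1\bar\psi_2]_Q=-\frac{i\bar d_{12}}w .
$$

By Wick's theorem, the average in Eq. (13) equals

$$
\Big|z_0-i\sum\frac{(\gamma-\lambda)\bar\beta_1\beta_2}w\Big|^2+(L-r)\sum\frac{|\beta_1|^2}w\sum\frac{|\beta_2|^2}w+r\Big|\sum\frac{\beta_1\beta_2}w\Big|^2,
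$$

with sums over sites. Since $g_c-\gamma_c=\kappa_c$, the quantity in the first modulus is $\xi+i(q\bar R-q^2y+2t\lambda)$. The other three sums are $q^2A+2t$, $A+2t$, and $-q(A+2t)$. Averaging over $\xi$ gives

$$
\Xi=2tp^2+|qR-q^2y+2t\lambda|^2+(A+2t)\big[L(q^2A+2t)-2tp^2r\big].
$$

With $\mu=1/p$, Eq. (8) becomes

$$
\rho(y)=\frac14\int d\lambda\,d\mu\,d^{2M}\!f\;W\,\delta(y-|f|^2)\,I,\qquad I=\mu^3e^{-t\zeta^2}\int_0^Ldr\,e^{-tr}\,\Xi .
\tag{16}
$$

From now on, regard $y=|f|^2$ as a function of $f$. Put

$$
U=\mu\zeta\operatorname{Re}R-\zeta^2y,\qquad \Xi_2=U^2+\mu^2\zeta^2\big[LA^2+(\operatorname{Im}R)^2\big].
$$

Then

$$
\mu^4\Xi=\Xi_2+2t\mu^2\big[1+2t\mu^2+2\lambda U+(\mu^2+\zeta^2)LA-(A+2t)r\big].
\tag{17}
$$

*Step 2: $I$ is a divergence.* Define three vector fields in the variables $(\lambda,\mu,f)$ by their nonzero components:

$$
\begin{aligned}
X_1:&\quad\dot\lambda=1,\quad\dot f_c=\frac{f_c}{2(g_c-\lambda)};\\
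X_2:&\quad\dot\mu=1,\quad\dot f_c=-\frac{f_c}{2\mu}+\frac{\kappa_c\bar f_c}{2\zeta(g_c-\lambda)};\\
X_3:&\quad\dot f_c=\frac{if_c}{2(g_c-\lambda)}.
\end{aligned}
$$

Let $\operatorname{div}X=W^{-1}\nabla\cdot(WX)$. For each field, the ordinary divergence cancels the logarithmic derivative of the prefactor of $W$. Differentiating the exponent, and using $\kappa_c^2=(g_c-\lambda)(g_c+\lambda)-L$, we find

$$
\operatorname{div}X_1=U-\zeta^2\lambda A,\qquad \operatorname{div}X_2=-\frac{\lambda U+\mu^2LA}\mu,\qquad \operatorname{div}X_3=-\mu\zeta\operatorname{Im}R,
\tag{18}
$$

$$
X_1y=A,\qquad X_2y=\frac U{\mu\zeta^2},\qquad X_3y=0 .
\tag{19}
$$

Consider the field $Z=UX_1-\mu\zeta^2AX_2-\mu\zeta(\operatorname{Im}R)X_3$. By Eq. (19), $Zy=0$. With $R_2=\operatorname{Re}\sum_c\kappa_cf_c^2/(g_c-\lambda)^2$, we have

$$
X_1U=2\mu\zeta R_2-\zeta^2A,\qquad X_2A=-\frac A\mu+\frac{R_2}\zeta,\qquad X_3\operatorname{Im}R=R_2 .
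$$

Hence $X_1U-\mu\zeta^2X_2A-\mu\zeta X_3\operatorname{Im}R=0$. Together with Eq. (18), this shows that for any function $j_0(\lambda,\mu)$,

$$
\operatorname{div}(j_0Z)=j_0\,\Xi_2+U\,\partial_\lambda j_0-A\,\partial_\mu(\mu\zeta^2j_0).
\tag{20}
$$

Choose

$$
j_0=\frac{e^{-t\zeta^2}}\mu\int_0^Le^{-tr}dr,\qquad j_1=\mu\lambda(1-E)e^{-t\zeta^2},\qquad j_2=-\big[E+\mu^2(1-E)\big]e^{-t\zeta^2}.
$$

Use Eqs. (17) and (20), and the identity $\int_0^Ltre^{-tr}dr=\int_0^Le^{-tr}dr-LE$. They give

$$
\begin{aligned}
\tfrac12\mu e^{t\zeta^2}\big[I-\operatorname{div}(j_0Z)\big]={}&\lambda U\big[E+2\mu^2(1-E)\big]\\
&+\mu^2A\big\{LE+(1-E)[(\mu^2+\zeta^2)L-\zeta^2]\big\}\\
&+\mu^2\big[(1-E)(2t\mu^2-1)+2tLE\big].
\end{aligned}
$$

By Eq. (18), the first two lines on the right equal $\mu e^{t\zeta^2}(j_1\operatorname{div}X_1+j_2\operatorname{div}X_2)$. The last line equals $\mu e^{t\zeta^2}(\partial_\lambda j_1+\partial_\mu j_2)$. Therefore

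$$
I=\operatorname{div}\,(j_0Z+2j_1X_1+2j_2X_2).
$$

*Step 3: integration by parts.* Integrate Eq. (16) against a smooth $\varphi(y)$ with compact support in $(0,\infty)$. There is no flux through $\lambda=\pm1$, where $j_0=j_1=0$. There is none at $\mu=\infty$, since $\mu^2g_c-\mu\zeta\kappa_c\ge\mu^2\gamma_c$ and $|f|$ is bounded below. At $\mu=1$ the flux of $j_0Z$ vanishes and $j_2=-1$, so this boundary produces Eq. (14). By Eq. (19),

$$
\int\varphi\rho\,dy=\int\varphi\rho_U\,dy-\frac12\int d\lambda\,d\mu\,d^{2M}\!f\;W\varphi'(y)\Big(j_1A+\frac{j_2U}{\mu\zeta^2}\Big).
$$

The last term is $-\int\varphi'\mathcal C\,dy$. The functions $\rho,\rho_U,\mathcal C$ are continuous for $y>0$, so $\rho=\rho_U+\mathcal C'$.

*Step 4: normalization.* We have $(1-E)A\le2ty$. Also $|R|\le\text{const}\cdot y$, because $\kappa_c=0$ when $g_c=1$. Thus $e^{-t\zeta^2}$ times the braces in Eq. (15) is $O(y\mu/\zeta)$. Furthermore,

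$$
\int W\,d^{2M}\!f=\prod_c\frac{g_c-\lambda}{\sqrt{(g_c-\lambda)^2+\zeta^2(1-\lambda^2/\mu^2)}}=O(1/\mu).
$$

It follows that $\int_0^\infty|\mathcal C|\,dy/y<\infty$. So $\mathcal C\to0$ along some sequences $y\to0$ and $y\to\infty$. Since $\rho\ge0$, both remaining claims follow. ∎

#### 2. Identical channels

Suppose that all $g_c=g$. On the sphere $|f|^2=y$, the variable $s=\operatorname{Re}\sum_cf_c^2/y$ has density proportional to $(1-s^2)^{M/2-1}$. Its moment generating function is $\Phi(\eta)={}_0F_1\big(\frac{M+1}2;\frac{\eta^2}4\big)$. Equation (15) therefore reduces to a double integral,

$$
\begin{aligned}
\mathcal C(y)={}&\frac{y^M}{2(M-1)!}\int_{-1}^1d\lambda\int_1^\infty d\mu\,[\mu(g-\lambda)]^{M-1}e^{-y(g\mu^2-\lambda)-t\zeta^2}\\
&\times\Big\{\big[E+\mu^2(1-E)\big]\Big[(g-\lambda)\Phi-\frac{\mu\kappa}\zeta\Phi'\Big]+\mu^2(1-E)\lambda\Phi\Big\},
\end{aligned}
\tag{21}
$$

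where $\Phi$ and $\Phi'$ are taken at $\mu\zeta\kappa y$.

For ideal channels, $g=1$, the braces equal $(1-\lambda)E+\mu^2(1-E)$. If also $t=0$, the integral factorizes and

$$
\mathcal C(y)=\frac{e^y\,\Gamma(M/2,y)}{2y^{M/2-1}}\,\rho_U(y),
$$

with the upper incomplete gamma function. This is the orthogonal-class result of Ref. [4].

### B. Symplectic–unitary crossover

#### 1. General result

In this subsection $c=1,\dots,M/2$ labels Kramers pairs, and $s_c$ is the sum of the two squared moduli of $f$ in a pair. For $-1<\lambda<1$ and $0<\mu<1$, put

$$
D_c=(g_c-\lambda\mu)^2-(1-\lambda^2)(1-\mu^2),\qquad W=\prod_cD_c\,s_c\,e^{-(g_c-\lambda\mu)s_c}.
$$

**Theorem 3.** *For the grain in the symplectic case, with any $t\ge0$ and any $g_1,\dots,g_{M/2}\ge1$, the density is $\rho=\rho_U+d\mathcal C/dy$, where*

$$
\mathcal C(y)=\frac12\int_{-1}^1\!d\lambda\int_0^1\!d\mu\,\mu\,e^{-t(1-\mu^2)}\int_{\mathbb R_+^{M/2}}\!ds\;W\,\delta\Big(y-\sum_cs_c\Big)\sum_c\frac{(g_c\lambda-\mu)s_c}{D_c}.
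\tag{22}
$$

*Each $g_c$ appears twice in $\rho_U$. Again $\int_0^\infty\rho=1$ and $\int_y^\infty\rho=\int_y^\infty\rho_U-\mathcal C(y)$.*

*Proof.* First let $t>0$, and put $\lambda=n_3$, $\mu=m_3$. By Appendix A, a pair with coupling $\gamma$ has Grassmann weight $\exp[-i\bar\chi(\hat Q-\gamma\Lambda)\chi]$. Here $\hat Q=(n\cdot\sigma)(m\cdot\sigma')$ and $\Lambda=\sigma_3\sigma_3'$, where $\sigma'$ is a second, commuting set of Pauli matrices. The spin-up fields form the block $\sigma_3'=1$.

Let $\Omega=[(n\times e_3)\cdot\sigma][(m\times e_3)\cdot\sigma']$. Then $\Omega^2=(1-\lambda^2)(1-\mu^2)$ and $(\hat Q-\gamma\Lambda)^2=2\gamma(g-\lambda\mu+\Omega)$. Hence

$$
\det(\hat Q-\gamma\Lambda)=4\gamma^2D,\qquad(\hat Q-\gamma\Lambda)^{-1}=\frac{(\hat Q-\gamma\Lambda)(g-\lambda\mu-\Omega)}{2\gamma D}.
$$

The $(2,1)$ element of the spin-up block of this inverse is $(n_1+in_2)(g\mu-\lambda)/(2\gamma D)$. For the last pair, which we label $0$, the coupling vanishes and the block is $a=\mu\,n\cdot\sigma$.

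The weight is invariant under a separate $\mathrm{SU}(2)$ rotation of each pair. We may therefore point $\nu$ and each pair of components of $\tilde u$ along spin up. Cross terms between different pairs vanish in Eq. (13). The surviving averages are

$$
[\psi_{10}\bar\psi_{10}\psi_{20}\bar\psi_{20}]_Q=-\det a=\mu^2,\qquad
[\psi_{10}\bar\psi_{1c}\psi_{2c}\bar\psi_{20}]_Q=\frac{\mu(1-\lambda^2)(g_c\mu-\lambda)}{2\gamma_cD_c}.
$$

For the grain $\tilde u^\dagger Bu=0$, and $\langle\xi^2\rangle=|\nu|^2=2t$. Using the symmetry $(\lambda,\mu)\to(-\lambda,-\mu)$, we turn Eq. (9) into

$$
\rho(y)=\frac12\int d\lambda\,d\mu\,ds\;W\,\delta\Big(y-\sum_cs_c\Big)e^{-t(1-\mu^2)}\Big[1+2t\mu^2+\mu(1-\lambda^2)\sum_c\frac{(g_c\mu-\lambda)s_c}{D_c}\Big].
\tag{23}
$$

This formula also holds at $t=0$. Indeed, for the grain the second row of $Y_N$ is $(0,\xi_N,\nu_N^\dagger)$. Dividing it by $\sqrt{t_N}$ absorbs the factor $1/t_N$ in Lemma 2. Appendix B proves convergence and moment bounds for $(\xi_N,\nu_N)/\sqrt{t_N}$, also when $t_N\to0$. So the proof of Theorem 1 gives Eq. (23) for all positive sequences $t_N\to0$. The passage to $\tau=1$ is as in Sec. II E.

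Now take the vector field

$$
X=\partial_\mu+\sum_c\frac{(g_c\lambda-\mu)s_c}{D_c}\,\partial_{s_c}.
$$

The product $WX$ is smooth. We have

$$
\partial_\mu D_c=2(\mu-g_c\lambda),\qquad \lambda D_c-(g_c-\lambda\mu)(g_c\lambda-\mu)=(1-\lambda^2)(g_c\mu-\lambda).
$$

These identities give $\operatorname{div}X=(1-\lambda^2)\sum_c(g_c\mu-\lambda)s_c/D_c$. The coefficient of $W\delta$ in Eq. (23) is therefore $\operatorname{div}(\mu e^{-t(1-\mu^2)}X)$.

Integrate by parts against $\varphi(\sum_cs_c)$. Only the boundary $\mu=1$ contributes. There $D_c=(g_c-\lambda)^2$, and we obtain $\rho_U$. The bulk term is $-\int\varphi'\mathcal C\,dy$.

Finally, $0\le D_c\le(g_c-\lambda\mu)^2$ and $|g_c\lambda-\mu|\le g_c-\lambda\mu$. Hence

$$
\int_0^\infty|\mathcal C|\,\frac{dy}y\le\frac12\sum_c\int\frac{d\lambda\,d\mu}{g_c-\lambda\mu}<\infty,
$$

and we conclude as in Step 4 above. ∎

#### 2. Identical channels

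When all $g_c=g$, Eq. (22) becomes

$$
\mathcal C(y)=\frac{y^M}{2(M-1)!}\int_{-1}^1d\lambda\int_0^1d\mu\;\mu\,(g\lambda-\mu)\,D^{M/2-1}\,e^{-y(g-\lambda\mu)-t(1-\mu^2)}.
\tag{24}
$$

Already at $t=0$, this joins the two families $g=1$ and $M=2$ solved in Ref. [4] and covers all other $g$ and even $M$. For $g=1$ we have $D=(\lambda-\mu)^2$, and symmetrization in $\lambda,\mu$ gives the integral over a triangle obtained there. For $M=2$, direct integration gives

$$
\int_y^\infty\rho=e^{-gy}\Big(\frac{\sinh y}y+g\operatorname{Shi}y\Big),
$$

again in agreement with Ref. [4].

### C. Asymptotics of broad resonances

In each pure class with ideal channels, the fraction of resonances wider than $y$ behaves as $M/2y$ for large $y$ [4]. In the crossover this law is not uniform in $t$.

**Corollary.** *Consider a grain with $M$ ideal channels, in the limit $N\to\infty$. If $y\to\infty$ and $t/y\to\theta\in[0,\infty)$, then*

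$$
y\int_y^\infty\rho\;\longrightarrow\;\frac M2-\epsilon\,\frac{1-(1+2\theta)^{-M}}{4(1+\theta)}.
\tag{25}
$$

*Proof.* Equation (14) gives $\rho_U\sim M/2y^2$, so it remains to find the limit of $y\,\mathcal C(y)$. In Eq. (21) substitute $1-\lambda=\ell/y$ and $\mu^2-1=r/y$. In Eq. (24) substitute $1-\lambda=\ell/y$ and $1-\mu=r/y$. Both integrands are bounded by a polynomial times $e^{-(\ell+r)/3}$. The limits are, respectively,

$$
\frac1{4(M-1)!}\iint_{\mathbb R_+^2}\ell^{M-1}(1-e^{-2\theta\ell})\,e^{-\ell-(1+\theta)r}\,d\ell\,dr,
$$

$$
\frac1{2(M-1)!}\iint_{\mathbb R_+^2}(r-\ell)^{M-1}e^{-\ell-(1+2\theta)r}\,d\ell\,dr .
$$

Since $M$ is even in the second case, they equal $\pm[1-(1+2\theta)^{-M}]/[4(1+\theta)]$. ∎

The correction vanishes at $\theta=0$, so the semiclassical tail holds at each fixed $t$. It also vanishes as $\theta\to\infty$. In between, broad resonances are depleted in the orthogonal–unitary crossover and enhanced in the symplectic–unitary one. For example, $M=1$ and $\theta=1$ give $5/12$ in place of $1/2$.

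## IV. Summary and discussion

We have determined the mean density of resonances in the orthogonal–unitary and symplectic–unitary crossovers, at the band center of a large Gaussian grain with a fixed number of channels. Equations (8) and (9) allow any finite sample behind the grain, with $t>0$ in the symplectic case. The sample enters only through its self-energy and the derivative of that self-energy. For the grain alone, Eqs. (15) and (22) give normalized distributions for all transparencies and all $t\ge0$. For identical channels they reduce to the double integrals (21) and (24).

The proofs need a Gaussian grain at the contact. They therefore do not justify the sigma model for a lead attached directly to a diffusive conductor. We have also not treated the orthogonal–symplectic crossover caused by weak spin–orbit coupling in the grain.

## Appendix A: Average of the determinant

We prove Lemma 1. Write the determinant and its conjugate as Grassmann integrals over $\psi_1$ and $\psi_2$. By Eq. (2), the average over $H'$ produces

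$$
\exp\Big\{-\frac1{2N}\sum_{\alpha,\beta}\big[(\bar\psi_\alpha\psi_\beta)(\bar\psi_\beta\psi_\alpha)+\tau(\psi_\alpha^TC\psi_\beta)(\bar\psi_\alpha C\bar\psi_\beta^T)\big]\Big\},
$$

where the vectors are restricted to the range of $P$. This is the average of the $Q$-dependent factor in Eq. (5) over all $a=a^\dagger$ and $d=-\epsilon d^T$, with the normalized Gaussian weight proportional to

$$
\exp\Big[-\frac N2\operatorname{tr}(a^2+dd^\dagger)-\frac{t_N}{2\tau}\operatorname{tr}dd^\dagger\Big].
$$

The first $k+4$ components give $\mathcal P_Q(Y-0_2\oplus z)$. This is a polynomial in $Y,\bar Y,Q$ of fixed degree. We integrate out the other $N-k-4$ components and apply Laplace's method to each coefficient. All estimates are uniform for bounded $\omega$ and $t_N$.

### 1. Orthogonal case

Write $a=a_0+n\cdot\sigma$ and $d=(n_4+in_5)i\sigma_2$, with $n\in\mathbb R^5$. The Gaussian normalization is $\tau^{-1}(N/\pi)^3$. Each remaining site contributes

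$$
(ia_0-x/2N)^2+(n_3+y/2N)^2+n_1^2+n_2^2+n_4^2+n_5^2 .
$$

The function $\big||n|^2-a_0^2\big|\,e^{-a_0^2-|n|^2}$ attains its maximum $1/e$ on the sphere $a_0=0$, $|n|=1$, and at the two points $a_0=\pm1$, $n=0$. The two points are nondegenerate maxima and contribute $O(e^{-N})$.

Near the sphere, the logarithm of this function is $-1-2a_0^2-2(|n|-1)^2+\dots$. The transverse integrals give $e^{-N}\pi/2N$, and the terms containing $\omega$ give $e^{yn_3}$. The surface measure of $S^4$ is $2\pi^2dQ$. The total is $N^2e^{-N}[\mathcal D(Y)+o(1)]$.

### 2. Symplectic case

For each Kramers pair, set $\chi=(\psi_\uparrow,\bar\psi_\downarrow)$ and $\bar\chi=(\bar\psi_\uparrow,-\psi_\downarrow)$. The $Q$-dependent exponent becomes $-i\bar\chi\hat Q\chi$, with

$$
\hat Q=\begin{pmatrix}a&-d\\-d^\dagger&a^T\end{pmatrix}.
$$

A diagonal entry $-i\gamma$ of $Y$ on the pair replaces $\hat Q$ by $\hat Q-\gamma\Lambda$, where $\Lambda=\sigma_3\oplus\sigma_3$. Each of the $(N-k-4)/2$ remaining pairs contributes $\det[\hat Q+(y\Lambda+ix)/2N]$.

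Conjugate by $1\oplus i\sigma_2$. Then $\Lambda$ becomes $\sigma_3\sigma_3'$, and $\hat Q$ runs over the real span of $1$ and the products $\sigma_i\sigma_j'$. In a suitable basis this span consists of all real symmetric $4\times4$ matrices, on which $\mathrm{SU}(2)\times\mathrm{SU}(2)$ acts as $\mathrm{SO}(4)$.

Apart from the factor $\tau^{-3}e^{-t_N\operatorname{tr}dd^\dagger/2\tau}$, the Gaussian weight is thus a GOE weight. By Mehta's integral, its eigenvalue density is

$$
\frac{N^5}{1536\pi}\prod_{i<j}|x_i-x_j|\;e^{-N\sum_ix_i^2/4}.
$$

The function $|x_i|^{N/2}e^{-Nx_i^2/4}$ concentrates at $x_i=\pm1$, where it behaves as $e^{-N/4}e^{-N(x_i\mp1)^2/2}$. The six saddles with two signs of each kind contribute

$$
\frac{N^5}{1536\pi}\cdot6\cdot16\,e^{-N}\Big(\frac{2\pi}N\Big)^2\Big(\frac2{\sqrt{\pi N}}\Big)^2=N^2e^{-N}.
$$

Every other saddle has at least one more vanishing Vandermonde factor, and is smaller by $O(N^{-1/2})$.

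The dominant orbit is $\hat Q=(n\cdot\sigma)(m\cdot\sigma')$ with $n,m$ uniform on $S^2$, which is Eq. (4). On it, the terms containing $\omega$ give $\exp[\frac14\operatorname{tr}\hat Q(y\Lambda+ix)]=e^{ya_{11}}$. This proves Lemma 1. ∎

## Appendix B: Statistics of the eigenvector

We prove Lemma 2. Write $\mathcal G_v=\mathcal G_v^0e^{-\mathcal M}$, where $\mathcal G_v^0$ is the density of $Hv$ at the origin and $\mathcal M\ge0$.

### 1. Densities

By Eq. (2), $PHv$ is independent of the block of $H$ on the span of $v,\tilde v$. The real and imaginary parts of its coordinates are independent, with variances $(1\pm\tau q)/2N$. It contributes $(N/\pi)^{N-2}(1-\tau^2q^2)^{-(N-2)/2}$ to $\mathcal G_v^0$. Its contribution to $\mathcal M$ is $\|PBu\|_{\tau q}^2$, which tends to $\|Bu\|_q^2$.

Write the $2\times2$ block as $h_0+h\cdot\sigma$. In the bases chosen below, the four coefficients are independent.

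*Symplectic case.* In the basis $v,\tilde v$, the coefficient $h_0$ has variance $(1+\tau)/2N$, and the others have variance $t_N/2N^2$. We have

$$
v^\dagger Hv=h_0+h_3,\qquad \tilde v^\dagger Hv=h_1+ih_2,\qquad \xi_N=-2Nh_3 .
$$

The block contributes $(N/2\pi)^{1/2}N^2/(\pi t_N)$ to $\mathcal G_v^0$, and $|\tilde u^\dagger Bu|^2/t_N+O(1/N)$ to $\mathcal M$. The density of $u$ is $(1+o(1))\pi^{-k}(1-|u|^2/N)^{N-k-1}$. This gives (a).

*Orthogonal case.* Write

$$
v=\sqrt{(1+q)/2}\;e_1+i\sqrt{(1-q)/2}\;e_2,
$$

with a real orthonormal frame $e_1,e_2$. The numbers $(1\pm q)/2$ are the eigenvalues of a trace-normalized real $2\times2$ Wishart matrix with $N$ degrees of freedom. So $q$ has density $(N-1)qp^{N-3}$, and the frame is uniform and independent of $q$.

The first $k$ rows of the frame form a matrix $X$ with $\operatorname{tr}X^TX=2\|u\|_q^2/N$. Its density is proportional to $J^{(N-k-3)/2}$, where $J=\det(1-X^TX)$. Consequently, the density of $u$ given $q$ is

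$$
(1+o(1))\,(\pi p)^{-k}J^{(N-k-3)/2}\to(\pi p)^{-k}e^{-\|u\|_q^2},
$$

where the $o(1)$ does not depend on $q$ or $u$.

In the basis $e_1,e_2$, the coefficient $h_2$ has variance $t_N/2N^2$, and the others have variance $(1+\tau)/2N$. Here $\xi_N=-2Nph_2$. The three remaining orthonormal real coordinates of $Hv$ are

$$
h_0+ph_2+qh_3,\qquad ph_3-qh_2,\qquad h_1 .
$$

Their covariance matrix $K$ satisfies $N^3\det K\to p^2$ and $N^3\det K\ge p^2/8$. They are evaluated at values $O(1/N)$, so they contribute $o(1)$ to $\mathcal M$. Finally,

$$
\big[p^2/(1-\tau^2q^2)\big]^{(N-2)/2}\to e^{-tq^2/p^2}.
$$

This gives (a).

### 2. Conditional law

Before conditioning, $\xi_N$ has variance $2t_Np^2$. The coordinates of $\nu_N$ are independent, with mean square modulus $2t_N/N$. In the orthogonal case their mean square is $-2t_Nq/N$.

Fix $q<1$ and $u$. The covariance between $\nu_N$ and $PHv$ has norm $O(t_NN^{-3/2})$. The inverse covariance of $PHv$ is $O(N)$, and the prescribed value of $PHv$ is $O(N^{-1/2})$. Conditioning therefore shifts the mean of $\nu_N$ by $O(t_N/N)$, and its covariance by $O(t_N^2/N^2)$ in norm. In the same way, the formulas for the block show that the mean of $\xi_N$ shifts by $O(t_N/N)$ and its variance by $O(t_N^2/N)$.

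Thus $\xi_N/\sqrt{t_N}$ tends in law to a centered Gaussian variable of variance $2p^2$. By the law of large numbers,

$$
|\nu_N|^2/t_N\to2,\qquad \tilde\nu_N^\dagger\nu_N/t_N\to-2q,
$$

and the projection of $\nu_N/\sqrt{t_N}$ on $P\mathbb C^k$ tends to zero. The restriction of $P$ to $\mathbb C^k$ is asymptotically isometric.

Apply the Gram–Schmidt procedure to the projections of the first $k$ basis vectors, followed by $\operatorname{Re}\nu_N,\operatorname{Im}\nu_N$. In the symplectic case use Kramers pairs, and end with the pair generated by $\nu_N$. In the resulting basis, $Y_N\to Y$ in law.

For the moments, we use an estimate that is uniform in $q$ and $u$. By the Cauchy–Schwarz inequality, any real linear functional $\ell$ of $H$ satisfies

$$
\langle\ell\mid Fv=0\rangle^2\le2\mathcal M\,\langle\ell^2\rangle .
\tag{26}
$$

Conditioning can only decrease a Gaussian covariance. Hence each conditional moment of $(|\xi_N|+|\nu_N|)/\sqrt{t_N}$ is bounded by a polynomial in $\mathcal M$. This completes (b).

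### 3. Uniform bound

By Lemma 1 and the moment bound, $N^{-2}e^N$ times the conditional mean square modulus of the determinant (12) is bounded by a polynomial in $|u|$ and $\mathcal M$. In the symplectic case, the factor $e^{-\mathcal M}$ and the density of $u$ then give (c).

In the orthogonal case, the coefficient of the delta function is at most

$$
p^{-k-6}\Big[\frac{p^2}{1-\tau^2q^2}\Big]^{(N-2)/2}J^{(N-k-3)/2}\,e^{-\mathcal M}\operatorname{poly}(|u|,\mathcal M).
\tag{27}
$$

For $N\ge k+8$, the product of the first two factors is at most $(1-\tau q)^{-(k+6)/2}$. We control it using the constraint on $u$.

For a real unit vector $e$, the variance of $e^T\operatorname{Im}(Hv)$ is at most $2(1-\tau q)/N$. Equation (26) and the definition of $\|u\|_q$ therefore give

$$
|\operatorname{Im}[(z-B)u]|^2\le4(1-\tau q)\mathcal M,\qquad|\operatorname{Im}u|^2\le(1-\tau q)\|u\|_q^2 .
$$

On the other hand, the constraint implies

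$$
\operatorname{Im}\big[u^\dagger(z-B)u\big]=\frac y2\Big(1-\frac{|u|^2}N\Big)\ge\frac{yJ}2 .
$$

The last step holds because $1-|u|^2/N$ is at least the smallest eigenvalue of $1-X^TX$. Combining these inequalities with $|u|^2\le2\|u\|_q^2$, we obtain

$$
(1-\tau q)^{-1/2}\le\text{const}\cdot\frac{\|u\|_q^2+\mathcal M}J .
$$

So the first two factors in (27) cost only a fixed power of $J$ and a polynomial in $\|u\|_q$ and $\mathcal M$. Since $J\le e^{-2\|u\|_q^2/N}$, the remaining power of $J$ is at most $e^{-\|u\|_q^2/2}$ for large $N$. Together with $e^{-\mathcal M}$, it absorbs the polynomial. This proves (c). ∎
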